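# Sharp dimension thresholds for the Mahalanobis-distance based penalized empirical likelihood under moment and mixing conditions

Claude

*Autonomous unpublished manuscript*

We determine how fast the dimension $p$ may grow in the normal limit theorem of Lahiri and Mukhopadhyay (2012) for Bartolucci's penalized empirical likelihood (PEL). Let $p\to\infty$ and $p=o(n)$, and let the penalty factor be $o(n/\sqrt p)$. Consider all laws whose standardized components have $q$th moments at most $K$ and strong mixing coefficients at most $Km^{-a}$, where $q>2$ and $K$ is a large constant. We find an explicit exponent $\gamma(q,a)$ such that the recentered log PEL ratio is asymptotically normal under the null, uniformly over this class, if and only if $p=o(n^{\gamma})$. On one boundary curve, necessity is proved only up to a factor $n^\epsilon$. The exponent jumps at $a=q/(q-2)$. For smaller $a$ and $p\gg n^{1-2/q}$, no test of the mean is asymptotically better than guessing in the minimax sense, at any Mahalanobis separation.

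KEYWORDS AND PHRASES: Empirical likelihood, High dimension, Hotelling's statistic, Minimax lower bound, Strong mixing.

## 1. INTRODUCTION

Limit theorems for the empirical likelihood (EL) of Owen (1988) restrict the growth of the dimension. Hjort, McKeague and Van Keilegom (2009) obtained a normal limit for $p=o(n^{1/3})$, and Chen, Peng and Qin (2009) approached $n^{1/2}$. Shen and Xu (2026) reached $p=o((n/\log n)^{2/3})$ when all standardized linear forms are uniformly sub-Gaussian. The convex hull constraint also limits the coverage of the EL (Tsao (2004)), and Bartolucci (2007) replaced it by a Mahalanobis penalty.

Lahiri and Mukhopadhyay (2012), hereafter LM, proved a normal limit for this PEL with penalty factor $\lambda\sim c_0n/p$. They make three assumptions on the standardized observations:

- the components have bounded moments of order $q>4$;
- their strong mixing coefficients satisfy $\sum_m\alpha(m)^{1-4/q}<\infty$;
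- the sample covariance matrix is within $o_p(p^{-1/2})$ of the identity.

The third assumption always forces $p=o(n)$, and for normal data it forces $p=o(n^{1/2})$.

With such penalties the PEL is close to Hotelling's statistic, about which more is known when the components are iid. For $p$ proportional to $n$, Pan and Zhou (2011) proved a normal limit under four moments. Li, Pan and Zhou (2026) showed that the critical tail index there is $5/2$. These results do not cover the dependent components allowed by LM. *In this paper, we find the exact trade-off between moments, polynomial mixing rate and dimension in the range $p=o(n)$.*

Suppose that $\alpha(m)=O(m^{-a})$ and $\lambda=o(n/\sqrt p)$. Theorem 1 gives the critical growth exponent for every $q>2$ and $a\ge0$. After a deterministic recentering, the normal limit holds uniformly for all $p=o(n)$ with $p\to\infty$ exactly when
$$q>\frac52\quad\text{and}\quad a\ge\max\Big\{\frac q{q-2},\ \frac{3q}{4q-10}\Big\}.$$
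Elsewhere, one of three examples determines the threshold. Theorem 2 shows that one of them obstructs every test, while the other two leave room for different tests. Under the first two assumptions of LM and $p=o(n)$, their original centering is correct if and only if $p=o(n^{2/3})$.

Several ingredients come from earlier work. Our examples are multiscale orthonormal mixing sequences in the spirit of Herrndorf (1983) and Bradley (1985). The first also uses the contamination idea of Bahadur and Savage (1956). Positivity of the bias of a self-normalized square appears in Jonsson (2010) for $p=1$ and in the two-column identity of Li, Pan and Zhou (2026), of which (5.2) is a version. The characteristic function arguments follow the method of Tikhomirov (1980). Our main technical contribution is a pair of bias bounds under mixing, Lemmas 3 and 4, with examples that attain them. The variance inequality of Yaskov (2015) for quadratic forms requires $\sum m\,\alpha(m)^{1-4/q}<\infty$, which is too strong here.

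Section 2 defines the statistic and Section 3 states the results. Section 4 constructs the examples, and Section 5 contains the proofs.

## 2. FORMULATION OF THE PEL

Let $\mathbf X_1,\dots,\mathbf X_n$ be iid in $\mathbb R^p$ with mean $\mu$ and nonsingular covariance $\Sigma$. After a translation, the hypothesis is $H_0:\mu=0$. Write $\bar{\mathbf X}$ for the sample mean, $S_n$ for the sample covariance with divisor $n$, and $\bar{\mathbf X}_\pi=\sum\pi_i\mathbf X_i$. The PEL ratio is
$$R_n=\sup_\pi\Big(\prod_{i=1}^n n\pi_i\Big)\exp\big(-\lambda\bar{\mathbf X}_\pi'S_n^{-1}\bar{\mathbf X}_\pi\big),$$
where $\pi$ ranges over probability vectors. Put
$$\Lambda_n=-\frac n\lambda\log R_n,\qquad T_n=\frac1{\sqrt{2p}}\Big(\Lambda_n-\frac{np}{n-p}\Big),\qquad H_n=n\bar{\mathbf X}'S_n^{-1}\bar{\mathbf X}.$$
All three are set to $+\infty$ if $S_n$ is singular. The test rejects for large $T_n$.

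## 3. MAIN RESULTS

### 3.1 Conditions

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_r$ for the Euclidean, operator and $L^r$ norms. Fix $q>2$, $a\ge0$ and $K<\infty$. Let $\mathcal P$ be the class of laws of $\mu+\Gamma\mathbf Y$, where $\Gamma$ is a nonsingular $p\times p$ matrix and $\mathbf Y=(Y_1,\dots,Y_p)'$ has mean zero and covariance $I$ and satisfies:

**(C.1)** $E|Y_j|^q\le K$ for all $j$.

**(C.2)** $\alpha(m)\le Km^{-a}$ for all $m\ge1$. Here $\alpha(m)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $j$, $A\in\sigma(Y_i:i\le j)$ and $B\in\sigma(Y_i:i\ge j+m)$.

Let $\mathcal P_0$ be the subclass with $\mu=0$, and $\mathcal P_1(\Delta)$ the subclass with $\mu'\Sigma^{-1}\mu\ge\Delta^2$. The asymptotic regime is:

**(C.3)** $p\to\infty$, $p=o(n)$ and $0<\lambda=o(n/\sqrt p)$.

The case $a=0$ allows arbitrary dependence. Since $\alpha$ is nonincreasing, the mixing condition of LM implies (C.2) with $a=q/(q-4)$. Throughout, $K\ge K_0(q,a)$, a constant large enough for $\mathcal P$ to contain the normal laws and the examples of Section 4. The positive results then hold for smaller $K$ too.

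### 3.2 The main results

Put $a_q=q/(q-2)$, and define
$$\gamma=\begin{cases}\min(\gamma_0,\gamma_1),&a<a_q,\\ \min(1,\gamma_2),&a\ge a_q,\end{cases}$$
where
$$\gamma_0=1-\frac2q,\qquad \gamma_1=\frac{2q}{3q-2a(q-4)},\qquad \gamma_2=\frac{4a(q-2)-2q}{q+2a}.$$

**Theorem 1.** *Assume (C.3).*

*(a) If $p=o(n^\gamma)$, then $\sup_{\mathcal P_0}\sup_x|P(T_n\le x)-\Phi(x)|\to0$.*

*Suppose next that $(q,a)$ is not on the curve $\{a=a_q,\ q<4\}$.*

*(b) If $p$ is not $o(n^\gamma)$, the convergence in (a) fails.*

*(c) If $p/n^\gamma\to\infty$, then $T_n\to\infty$ in probability under some sequence of laws in $\mathcal P_0$.*

*On the excluded curve, the conclusion of (c) holds if $p\ge n^{\gamma+\epsilon}$ for some $\epsilon>0$.*

The proof gives the same statements with $H_n$ in place of $\Lambda_n$. There are four regimes:

| Range of $(q,a)$ | $\gamma$ | Extremal law |
|---|---|---|
| $q>6$ and $a<\frac{q(q-6)}{2(q-2)(q-4)}$ | $\gamma_1$ | Example 2 |
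| all other $a<a_q$ | $\gamma_0$ | Example 1 |
| $a\ge a_q$ and $a(4q-10)<3q$ | $\gamma_2$ | Example 3 |
| $a\ge a_q$ and $a(4q-10)\ge3q$ | $1$ | none needed |

The number $a_q$ is the critical rate in the central limit theorem of Ibragimov (1962). There $\gamma$ jumps from $\gamma_0$ to $\min(1,2\gamma_0)$. For example, with $q=4$ the exact condition is $p=o(n^{1/2})$ when $a<2$, while every $p=o(n)$ is allowed when $a\ge2$. As $a\to\infty$, $\gamma_2\to2(q-2)$, which agrees with the index $5/2$ of Li, Pan and Zhou (2026).

Normal laws belong to every class, so for them $T_n\to^dN(0,1)$ under (C.3) alone. Hence no other deterministic centering and scaling gives a common nondegenerate limit in case (c). For the centering of LM, note that
$$p^{1/2}\Big(\log R_n+\frac{\lambda p}n\Big)=-\frac{\lambda p}n\Big(\sqrt2\,T_n+\frac{p^{3/2}}{n-p}\Big).$$
Their conditions give $\gamma=1$, so Theorem 1(a) has the following consequence.

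**Corollary.** *Let $p\to\infty$, $p=o(n)$ and $\lambda\sim c_0n/p$ with $c_0>0$. For each sequence of null laws satisfying the moment and mixing conditions of LM, $p^{1/2}(\log R_n+\lambda p/n)\to^dN(0,2c_0^2)$ if and only if $p=o(n^{2/3})$.*

We now allow arbitrary randomized tests $\phi$, and set
$$r_n(\Delta)=\inf_\phi\Big\{\sup_{\mathcal P_0}E\phi+\sup_{\mathcal P_1(\Delta)}E(1-\phi)\Big\}.$$

**Theorem 2.** *(a) If $a<a_q$, then for all $n\ge1$, $p\ge2$ and $\Delta>0$,*
$$r_n(\Delta)\ge\{1-(2/p)^{q/(q-2)}\}^n.$$

*(b) Let $p\to\infty$ and $p=o(n)$, and suppose that $a\ge a_q$ or $p=o(n^{\gamma_0})$. Then $r_n(\Delta_n)\to0$ whenever $n\Delta_n^2/\sqrt p\to\infty$.*

The rate in (b) is optimal even for normal data with known covariance (Ingster and Suslina (2003)). So, for $p\to\infty$ with $p=o(n)$, either that rate is attainable or uniformly consistent testing is impossible at every separation.

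## 4. EXAMPLES

We need a rare event that moves many components together, while the components stay uncorrelated and mixing. A Haar expansion with sparse coefficients provides one.

Let $L\ge2$ be a power of 2. The Haar basis of $\mathbb R^L$ consists of $\mathbf e_0=L^{-1/2}(1,\dots,1)'$ and one vector $\mathbf e_A$ for each dyadic interval $A$ with $|A|\ge2$. The vector $\mathbf e_A$ equals $\pm|A|^{-1/2}$ on the two halves of $A$ and vanishes elsewhere. Let $\zeta_A$ equal $\pm|A|^{a/2}$ with probability $|A|^{-a}/2$ each, and $0$ otherwise. With all variables independent, put
$$\mathbf V(\eta)=\eta\mathbf e_0+\sum_A\zeta_A\mathbf e_A.$$
If $\eta$ has mean 0 and variance 1, then $\mathbf V(\eta)$ has mean 0 and covariance $I$. By Minkowski's inequality,
$$\|V_j(\eta)\|_q\le L^{-1/2}\|\eta\|_q+\sum_{\ell=2,4,\dots,L}\ell^{(a\gamma_0-1)/2}.\tag{4.1}$$

Suppose that $\eta$ is constant outside an event of probability at most $2L^{-a}$, and let $m<L$. The components up to $j$ and those from $j+m$ on share only $\eta$ and at most one $\zeta_A$ of each length exceeding $m$. Replace $\eta$ by its constant value and these $\zeta_A$ by 0. The two groups become independent, and for $a>0$ the vector changes with probability at most $Cm^{-a}$. Thus $\alpha(m)\le3Cm^{-a}$, where $C$ is absolute for $a\ge1$. For $a=0$, (C.2) is trivial.

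Below, unspecified components are independent $N(0,1)$. For a Bernoulli variable $J$ with mean $\epsilon\le1/2$, put $\tilde J=(J-\epsilon)/\sqrt{\epsilon(1-\epsilon)}$. Then $\|\tilde J\|_q\le C\epsilon^{-\gamma_0/2}$.

**Example 1 (an unobserved direction).** Let $a<a_q$, $L\le p<2L$ and $\epsilon=L^{-a_q}$. Let $\zeta$ be an independent copy of $\zeta_A$ with $|A|=L$. Let $F_1$ be the law whose first $L$ components are $\mathbf V(\Delta+\zeta)$. By (4.1), $F_1\in\mathcal P_1(\Delta)$.

Define $F_0$ in the same way from $\mathbf V(\eta)$, where $\eta=\Delta+\zeta$ with probability $1-\epsilon$ and $\eta=-\Delta(1-\epsilon)/\epsilon$ otherwise. Then $E\eta=0$ and $s^2=\operatorname{Var}\eta=(1-\epsilon)(1+\Delta^2/\epsilon)$. Standardizing gives $\mathbf V(\eta/s)$, and
$$\|\eta/s\|_q\le C(1+L^{a\gamma_0/2}+\epsilon^{-\gamma_0/2})\le C\sqrt L$$
uniformly in $\Delta$. Hence $F_0\in\mathcal P_0$, and as measures
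$$F_0\ge(1-\epsilon)F_1.\tag{4.2}$$

**Example 2 (a direction correlated with the norm).** Let $(q,a)$ be in the first row of the table, so that $a<1/2$. Take $p/4<L\le p/2$, $\epsilon=8^{-q}p^{-a}$, $\tau_1=\epsilon^{-1/q}$ and $\tau_0^2=(1-\epsilon\tau_1^2)/(1-\epsilon)$. The first $L$ components are $\mathbf V(\tilde J)$. The others are $\tau_J$ times independent random signs. The covariance is $I$, and (C.1) follows from (4.1) and $E\tau_J^q\le2$. Setting $J=0$ in the argument above gives (C.2).

**Example 3 (many slightly skewed blocks).** Let $a>a_q$ and $\gamma_2<1$. Let $L$ be the largest power of 2 not exceeding $n^{q/(q+2a)}$, and put $\epsilon=L^{-a}$ and $v=v_0L^{1-a\gamma_0}$. Concatenate $k=\lfloor p/L\rfloor$ independent copies of
$$\sqrt{1-v}\,\mathbf G+\sqrt v\,\mathbf V(\tilde J),$$
where $\mathbf G$ is an independent standard normal vector. By (4.1), we can fix $v_0=v_0(q,a)\in(0,1]$ so that $\sqrt v\|V_j(\tilde J)\|_q\le1$. Then (C.1) and (C.2) hold with a constant depending only on $q$.

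## 5. PROOFS

By invariance, we take $\mathbf X_i=\mathbf Y_i$ under $H_0$. Uniform statements are proved along an arbitrary sequence of laws. The positive constants $C,c$ do not depend on $n$ or on the law. Condition (C.1) gives $E(\sum_{j\in A}Y_j^2)^{q/2}\le K|A|^{q/2}$ for every index set $A$. We use the following known inequalities.

**(F1)** (Dehling and Philipp (1982).) If $U,V$ are Hilbert space valued functions of $(Y_i)_{i\le j}$ and $(Y_i)_{i\ge j+m}$, and $1/r+1/s\le1$, then
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha(m)^{1-1/r-1/s}\|U\|_r\|V\|_s.$$

**(F2)** (Dedecker and Doukhan (2003).) For centered $U_j$ and $r\ge2$,
$$\Big\|\sum U_j\Big\|_r^2\le2r\sum_{j\le k}\|U_jE(U_k\mid U_1,\dots,U_j)\|_{r/2}.$$

**(F3)** Let $A_i$ be independent, centered, symmetric $p\times p$ matrices. If $\|A_i\|\le b$ and $\|\sum EA_i^2\|\le b$, then $P(\|\sum A_i\|>\epsilon)\le2pe^{-\epsilon^2/(4b)}$ for $\epsilon\le1$ (Tropp (2012)). For $r=8,12,\dots$ (Mackey et al. (2014)),
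$$E\operatorname{tr}\Big(\sum A_i\Big)^r\le C_r\Big\{\operatorname{tr}\Big(\sum EA_i^2\Big)^{r/2}+\sum E\operatorname{tr}A_i^r\Big\}.$$

**(F4)** (Noncommutative little Grothendieck inequality; Pisier (1978), Haagerup (1985).) For a linear map $u$ from the complex $p\times p$ matrices, with the operator norm, to a Hilbert space, there are positive semidefinite $\varrho_1,\varrho_2$ of trace 1 such that
$$\|u(A)\|^2\le\|u\|^2\{\operatorname{tr}\varrho_1A^*A+\operatorname{tr}\varrho_2AA^*\}\quad\text{for all }A.$$

### 5.1 Reduction to a bias term

**Lemma 1.** *If $S_n$ is nonsingular and $\kappa=2\lambda/n<1/2$, then*
$$(1-2\kappa)\min\{H_n,(4\kappa)^{-2}\}\le\Lambda_n\le H_n.$$

*Proof.* Uniform weights give the upper bound. For the lower bound, let $H$ be the minimum, and put $w_i=n\pi_i-1$ and $r=|w|$. Then
$$-\sum\log(n\pi_i)=\sum\{w_i-\log(1+w_i)\}\ge r^2/(2+2r).$$
Also $|S_n^{-1/2}(\bar{\mathbf X}_\pi-\bar{\mathbf X})|\le r/\sqrt n$, so the penalty is at least $\kappa H/2-\kappa r\sqrt H$. Since $\kappa\sqrt H\le1/4$, the quantity $\kappa r\sqrt H-r^2/(2+2r)$ is nonpositive for $r\ge1$ and at most $\kappa^2H$ for $r\le1$. Thus $-\log R_n\ge\kappa H/2-\kappa^2H$. ∎

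For a nonrandom matrix $D\ge0$, set
$$M=D+\sum_{i\le n}\mathbf Y_i\mathbf Y_i',\qquad P_{ij}=\mathbf Y_i'M^{-1}\mathbf Y_j,\qquad Q(D)=\sum_{i,j}P_{ij}.$$
The matrix $\mathbf P=(P_{ij})$ satisfies $0\le\mathbf P\le I$, and $H_n=Q(0)/(1-Q(0)/n)$. Let $Z_n=(Q(0)-p)/\sqrt{2p}$. Since $\kappa=o(p^{-1/2})$, Lemma 1 gives
$$T_n=Z_n+o_p(1)\ \text{ if }Z_n=O_p(1),\qquad T_n\to_p\infty\ \text{ if }Z_n\to_p\infty.\tag{5.1}$$

Now let $D\ge I$. Put $N=D+\sum_{i\ge3}\mathbf Y_i\mathbf Y_i'$ and $\mathcal E=\{N\ge nI/2\}$. Let $E_*$ denote expectation given $\mathbf Y_3,\dots,\mathbf Y_n$. For $i=1,2$, define
$$\mathbf W_i=N^{-1/2}\mathbf Y_i,\qquad h_i=|\mathbf W_i|^2,\qquad \psi_i=(1+h_i)^{-1},\qquad l_i=1-\psi_i.$$
We drop the subscript when only one observation is involved. Also let
$$g=\mathbf W_1'\mathbf W_2,\qquad \rho=g\sqrt{\psi_1\psi_2},\qquad d=(1+h_1)(1+h_2)-g^2.$$
Woodbury's formula gives $P_{12}=g/d$. As $d\ge1+h_1+h_2$, we have $|P_{12}|\le|\rho|\le\sqrt{l_1l_2}$.

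For independent standard normal vectors $\mathbf G_1,\mathbf G_2$, let $k_G(w)=\exp\{-(\mathbf G_1'w)^2/2-(\mathbf G_2'w)^2/2\}$. Gaussian integration gives $E_Gk_G(\mathbf W)=\psi$ and
$$P_{12}=E_G\big[\{k_G(\mathbf W_1)\mathbf W_1\}'\{k_G(\mathbf W_2)\mathbf W_2\}\big].\tag{5.2}$$
Define the *bias* $B_n=n(n-1)E_*P_{12}$. By the Jensen and Cauchy–Schwarz inequalities, for every $\mathbf x\ne0$,
$$B_n=n(n-1)E_G|E_*k_G(\mathbf W)\mathbf W|^2\ge n(n-1)\frac{(E_*\psi\,\mathbf x'\mathbf Y)^2}{\mathbf x'N\mathbf x}.\tag{5.3}$$

**Proposition.** *Assume (C.1), (C.3) and:*

*(i) $D\ge I$ and $\operatorname{tr}D=o(n\sqrt p)$;*

*(ii) $P(N\ge(1-\epsilon)nI)=1-o(n^{-2})$ for each $\epsilon>0$;*

*(iii) $\omega_n=\|E\,\mathbf Y\mathbf Y'\min(1,|\mathbf Y|^2/n)\|\to0$.*

*Let $\sigma=\sigma_n\ge\sqrt{2p}$ be constants with $B_n\le C\sigma$ on $\mathcal E$, and put $Z=(Q(D)-p)/\sigma$.*

*(I) If $\sigma=\sqrt{2p}$ and $B_n=o_p(\sqrt p)$, then $Z\to^dN(0,1)$.*

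*(II) Suppose that $P(B_n\ge c\sigma)\to1$ and $2p/\sigma^2\to\varsigma$. Then $Z$ is tight. If $\varsigma>0$, it does not converge to $N(0,\varsigma)$. If $\varsigma=0$, then $P(Z>c/2)\to1$.*

*Proof.* Put $Q=Q(D)$ and $\beta=B_n1_{\mathcal E}/\sigma$. We first show that, uniformly for bounded $t$,
$$E\big[(Z-\beta-2itp/\sigma^2)e^{itZ}\big]\to0.\tag{5.4}$$
Let $\mathbf s=\sum_{i\ge3}\mathbf Y_i$, $\mathbf b=N^{-1}\mathbf s$, $Q_0=\mathbf s'\mathbf b$ and $u_i=\mathbf b'\mathbf Y_i$. Expectations involving $\mathbf b,u_i,l_i$ or $\rho$ are restricted to $\mathcal E$. This is harmless because $|P_{12}|\le1$ and $n^2P(\mathcal E^c)\to0$.

*Step 1: moments.* On $\mathcal E$ we have $l_1\le\min(1,2|\mathbf Y_1|^2/n)$ and $|\mathbf b|\le2|\mathbf s|/n$. Hence (C.1), (iii) and Cauchy–Schwarz give
$$nE(l_1+u_1^2)=O(p),\qquad nE\,l_1(l_1^{1/2}+|u_1|+u_1^2)=o(p).\tag{5.5}$$
The nonnegative variable $p-\operatorname{tr}\mathbf P=\operatorname{tr}DM^{-1}$ has mean $o(\sqrt p)$. Moreover $0\le p-\operatorname{tr}\mathbf P^2\le2(p-\operatorname{tr}\mathbf P)$ and $P_{11}\le l_1$. Therefore
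$$E\Big|\sum_{i\ne j}P_{ij}^2-p\Big|=o(p).\tag{5.6}$$

*Step 2: $nu_1^21_{\mathcal E}/p$ is uniformly integrable.* By (5.3) for the sample $\mathbf Y_3,\dots,\mathbf Y_n$, the off-diagonal terms of $Q_0$ have nonnegative mean. So $EQ_0\ge p-o(p)$. By (ii), $n|\mathbf b|^2\le(1+o(1))Q_0$ outside an event of probability $o(n^{-2})$, and $n|\mathbf b|^2\le2Q_0\le2n$ on $\mathcal E$. Thus
$$nE|\mathbf b-\mathbf s/n|^2=E(n|\mathbf b|^2-2Q_0+|\mathbf s|^2/n)=o(p).$$
It therefore suffices to treat $(\mathbf Y_1'\mathbf s)^2/(np)$. Condition (iii) gives Lindeberg's condition for $\mathbf e'\mathbf s/\sqrt n$ along any sequence of unit vectors $\mathbf e$. Second moments converge, so the squares are uniformly integrable, uniformly in $\mathbf e$. Now condition on $\mathbf Y_1$ and use the uniform integrability of $|\mathbf Y_1|^2/p$.

*Step 3: interaction of two observations.* Since $n-Q=\min_{\mathbf x}\{\sum(1-\mathbf x'\mathbf Y_i)^2+\mathbf x'D\mathbf x\}$, the least squares update gives $Q=Q_0+\delta_1+\delta_2+\delta_{12}$, where
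$$\delta_i=1-\psi_i(1-u_i)^2,\qquad \delta_{12}=2P_{12}(1-u_1)(1-u_2)-\frac{g^2}d\sum_{i=1}^2\psi_i(1-u_i)^2.$$
As $g^2\psi_i/d\le\rho^2$,
$$|P_{12}|\,|\delta_{12}-2P_{12}|\le C\rho^2\sum_{i=1}^2(l_i^{1/2}+|u_i|+u_i^2).$$
The mean of $\rho^2$ over $\mathbf Y_2$ is at most $2l_1/n$, and symmetrically for $\mathbf Y_1$. By (5.5), the right side has mean $o(p/n^2)$. Put $\tau=t/\sigma$. Expanding $1-e^{-i\tau\delta_{12}}$, and using exchangeability and (5.6), we obtain
$$
\begin{aligned}
E[(Q-p)e^{itZ}]&=n(n-1)E[P_{12}e^{itZ}]+o(\sigma)\\
&=n(n-1)E[P_{12}e^{i\tau(Q_0-p+\delta_1+\delta_2)}]+2i\tau p\,Ee^{itZ}+o(\sigma).
\end{aligned}
$$

*Step 4: the remaining term.* On $\mathcal E$, Bessel's inequality gives $|E_*f\,k_G(\mathbf W)\mathbf W|^2\le2E_*|f|^2/n$ for any $f=f(\mathbf Y)$. So (5.2) and Cauchy–Schwarz yield
$$\big|n(n-1)E_*[P_{12}e^{i\tau\delta_1}e^{i\tau\delta_2}]-B_n\big|\le2\sqrt{B_nU}+U,$$
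where $U=2nE_*|e^{i\tau\delta_1}-1|^2$. We have $|\delta_1|\le l_1+2|u_1|+u_1^2$ and $u_1\to_p0$. Steps 1 and 2 therefore give
$$EU\le C+Cn|\tau|E[u_1^2\min(1,|\tau|u_1^2)]=o(\sigma).$$
Finally, $Q-Q_0\to_p0$ and $\beta$ is bounded. This proves (5.4).

In case (I), the characteristic function $\varphi$ of $Z$ satisfies $\varphi'(t)=-t\varphi(t)+o(1)$ locally uniformly. This gives the normal limit.

In case (II), $\varphi'$ is bounded near 0, so $Z$ is tight. Let $(Z_\infty,\beta_\infty)$ be a subsequential limit of $(Z,\beta)$, so that $\beta_\infty\ge c$. Integrating (5.4) against smooth compactly supported functions of $t$, and then using density, gives
$$E[(Z_\infty-\beta_\infty)f(Z_\infty)]=\varsigma Ef'(Z_\infty)$$
for every Schwartz function $f$. If $Z_\infty\sim N(0,\varsigma)$, the choice $f(x)=e^{-x^2}$ is a contradiction. If $\varsigma=0$, nonnegative $f$ supported in $(-\infty,c)$ show that $Z_\infty\ge c$. ∎

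**Lemma 2.** *Assume (C.1)–(C.3), and suppose that $a\ge a_q$ or $p=o(n^{\gamma_0})$. Then (i)–(iii) hold for some $D\le2nI$, and $P(\sum\mathbf Y_i\mathbf Y_i'\ge nI/2)\to1$. If $a\ge a_q$, one may take $D=I$, and the variables $(\mathbf e'\mathbf Y)^2$ are uniformly integrable over unit vectors $\mathbf e$ and over the class.*

*Proof.* In the first case we may take $a=a_q$. Let $U_j$ be the centered version of $Y_j1(|Y_j|\le\tau)$, and let $V_j=Y_j-U_j$. The $Y_j$ are uncorrelated, so for $j\ne k$, (F1) gives
$$|EV_jV_k|=|EU_jY_k+EV_jU_k|\le C\tau|j-k|^{-(q-1)/(q-2)}.$$
Use this for $|j-k|>A\tau^{q-2}$, where $A,\tau\ge1$, and use Cauchy–Schwarz for the other pairs. Then
$$E\Big(\sum e_jV_j\Big)^2\le CA^{-1/(q-2)}+3A\sum_je_j^2\tau^{q-2}E[Y_j^2;|Y_j|>\tau].$$
By (C.1), the last term summed over $\tau=2,4,8,\dots$ is at most $CA$. So for any integer $m$, some $\tau\le2^m$ makes the right side at most $C(A^{-1/(q-2)}+A/m)$. This is arbitrarily small for suitable fixed $A$ and $m$. For $2<r<2a$, (F2) and the dual form of (F1) give
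$$\Big\|\sum e_jU_j\Big\|_r^2\le C\tau^2\sum_{j\le k}|e_je_k|(1+k-j)^{-2a/r}\le C4^m.$$
This proves uniform integrability, and (iii) follows because $|\mathbf Y|^2/n\to_p0$.

Next, fix $\tau$ with $E\min\{(\mathbf e'\mathbf Y)^2,\tau^2\}\ge1-\epsilon/3$ for all unit $\mathbf e$. By symmetrization and contraction, the largest deviation of the corresponding sample means has expectation at most $C\tau\sqrt{p/n}$. The bounded differences inequality then gives (ii) and the eigenvalue bound, with exponentially small failure probability.

In the second case, $\eta_n=nE(|\mathbf Y|^2/n)^{q/2}\to0$. Then (iii) follows from $\omega_n\le\epsilon+\epsilon^{1-q/2}\eta_n$. Take
$$D=I+nE[\mathbf Y\mathbf Y';|\mathbf Y|^2>n/\log^2n].$$
Its trace is at most $p+n\eta_n\log^{q-2}n$, and $\eta_n/\sqrt p=O(n^{-\gamma_0/2})$, so (i) holds. For (ii), apply the first part of (F3), with $b=\log^{-2}n$, to the centered versions of $n^{-1}\mathbf Y_i\mathbf Y_i'1(|\mathbf Y_i|^2\le n/\log^2n)$.

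Finally, let $A_i$ be the centered version of $n^{-1}\mathbf Y_i\mathbf Y_i'1(|\mathbf Y_i|^2\le n)$, and let $\chi=n^{-1}|\mathbf Y|^21(|\mathbf Y|^2\le n)$. Fix $r\ge q$ in (F3). We have $\sum EA_i^2\le E\chi\mathbf Y\mathbf Y'$. Jensen's inequality for the probability measures $(\mathbf e'\mathbf Y)^2dP$, summed over eigenvectors $\mathbf e$ of the latter matrix, gives
$$\operatorname{tr}\Big(\sum EA_i^2\Big)^{r/2}\le nE\chi^{1+r/2}\le\eta_n.$$
Also $\sum E\operatorname{tr}A_i^r\le CnE\chi^r\le C\eta_n$. So $\|\sum A_i\|\to_p0$. Truncation changes $E\mathbf Y\mathbf Y'$ by at most $\eta_n$ in norm, and the eigenvalue bound follows. ∎

### 5.2 Two bounds on the bias

**Lemma 3.** *Assume (C.1) and (C.2). On $\mathcal E$, we have $B_n\le C\{1+n(p/n)^{q/2}\}$ if $q\le4$, and $B_n\le C(1+p^{1/2+1/\gamma_1}/n)$ if $q>4$ and $a<a_q$.*

*Proof.* Let $v_*$ be the supremum of $\operatorname{Var}_*(\psi\mathbf W'A\mathbf W)$ over real $A$ with $\|A\|\le1$. We first show that
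$$B_n\le C(1+nv_*).\tag{5.7}$$
Apply (F4) to the map sending $A$ to the centered version of $\psi\mathbf W'A\mathbf W$. Its squared norm is at most $2v_*$. We get a real $\varrho\ge0$ of trace 1 such that
$$\operatorname{Var}_*(\psi\mathbf W'A\mathbf W)\le4v_*\operatorname{tr}\varrho A^2\tag{5.8}$$
for all real symmetric $A$. Now write
$$P_{12}=\psi_1\psi_2g+\psi_1^2\psi_2^2g^3+P_{12}\rho^4.$$

The first term has mean $|\mathbf m|^2$, where $\mathbf m=E_*\psi\mathbf W$. Since $\psi=1-\psi|\mathbf W|^2$, Bessel's inequality gives $|\mathbf m|^2\le2v_*/n$.

The second term has mean $\sum t_{jkl}^2$, where $t_{jkl}=E_*\psi^2W_jW_kW_l$. Use coordinates in which $\varrho$ is diagonal, with $\varrho_{11}\ge\varrho_{22}\ge\cdots$. Let $A$ be symmetric and supported on indices $\ge j$, with $\operatorname{tr}A^2=1$. By (5.8),
$$\Big|\sum_{k,l}t_{jkl}A_{kl}\Big|\le|\operatorname{Cov}_*(\psi W_j,\psi\mathbf W'A\mathbf W)|+|m_j|\le(8v_*\varrho_{jj}/n)^{1/2}+|m_j|.$$
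The tensor is symmetric, so $\sum t_{jkl}^2\le3\sum_j\sum_{k,l\ge j}t_{jkl}^2\le Cv_*/n$.

For the third term, fix $\mathbf z=\sqrt{\psi_2}\mathbf W_2$, so that $|\mathbf z|\le1$, and use (5.8) with $A=\mathbf z\mathbf z'$. This gives
$$E_*\rho^4\le4/n^2+4v_*E_*\mathbf z'\varrho\mathbf z\le4/n^2+8v_*/n,$$
and (5.7) follows.

If $q\le4$, then $v_*\le E_*l^2\le C(p/n)^{q/2}$, as required.

Let $q>4$ and $x=\mathbf W'A\mathbf W$. Since $|x|\le h$, the ratio $x/(1+h)$ is within $|x-E_*x|+|h-E_*h|$ of $E_*x/(1+E_*h)$. Also $2-a(1-4/q)=1/2+1/\gamma_1$. It therefore suffices to show that, for symmetric $A$ with $\|A\|\le1$,
$$\operatorname{Var}(\mathbf Y'A\mathbf Y)=2\operatorname{tr}A^2+\sum A_{jk}A_{lm}\operatorname{cum}(Y_j,Y_k,Y_l,Y_m)\le Cp^{2-a(1-4/q)}.\tag{5.9}$$

For $\ell=1,2,4,\dots$, cut the indices into consecutive blocks of length $\ell$. Let $\mathcal D_\ell$ be the set of quadruples whose block numbers differ by at most 3. These sets increase and contain every quadruple once $\ell\ge p$. The set $\mathcal D_1$ contributes $O(p)$. The set $\mathcal D_{2\ell}\setminus\mathcal D_\ell$ is a disjoint union of $O(p/\ell)$ products $I_1\times\cdots\times I_4$ of blocks of length $\ell$. In each product, an unused block separates the four blocks into a left and a right group.

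For any such split,
$$(\mathbf Y_{I_1}'A_{I_1I_2}\mathbf Y_{I_2})(\mathbf Y_{I_3}'A_{I_3I_4}\mathbf Y_{I_4})=\langle U,V\rangle,$$
where $U$ and $V$ depend on the left and right groups. Each has norm at most the product of the $|\mathbf Y_{I_i}|$ in its group. For example, the split $13|24$ uses $U=\mathbf Y_{I_1}\otimes\mathbf Y_{I_3}$. Components in different groups are uncorrelated, so the cumulant sum over this product equals $E\langle U,V\rangle-\langle EU,EV\rangle$. By (F1) it is $O(\ell^{2-a(1-4/q)})$. Since $a(1-4/q)<1$, summing over products and over $\ell<p$ gives (5.9). ∎

**Lemma 4.** *Assume (C.1)–(C.3) and $0<\gamma_2<2$. Then $B_n\le Cpn^{-\gamma_2/2}$ on $\mathcal E$.*

*Proof.* The restriction on $\gamma_2$ means that $a\gamma_0>1/2$ and $a(1-3/q)<1$. Put $L=n^{q/(q+2a)}$ and
$$\theta=L^{-a(1-1/q)}=n^{-1/2-\gamma_2/4}\ge1/n.$$
For integers $t\ge0$, let $\nu_t=\min(2,q-1)$ if $2^t\le L$, and $\nu_t=1$ otherwise. Let $c_t=2^{-ta\{1-(1+\nu_t)/q\}}$. Then $c_t(2^t/n)^{\nu_t/2}$ equals $\theta$ times a power of $2^t/L$. The exponent is positive for $2^t\le L$ and negative otherwise, so
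$$\sum_tc_t(2^t/n)^{\nu_t/2}\le C\theta.\tag{5.10}$$

Fix $\xi\in\mathbb R^p$ and an index $j$. Put $\zeta_0=\xi_jY_j$ and $\sigma_0=\|\zeta_0\|_q$. For $t\ge1$, let $\zeta_t^-$ and $\zeta_t^+$ be the sums of $\xi_kY_k$ over $2^{t-1}\le|k-j|<2^t$ to the left and right of $j$. Put $\zeta_t=\zeta_t^-+\zeta_t^+$ and $\sigma_t=\|\zeta_t^-\|_q+\|\zeta_t^+\|_q$.

Let $d_t=e^{i\zeta_t}-1$ and $f_t=\exp(i\sum_{s\ge t}\zeta_s)$, so that $f_r-1=\sum_{t\ge r}d_tf_{t+1}$. Define
$$A_{tt}=EY_j(d_t-i\zeta_t),\qquad A_{rt}=E[Y_jd_r(d_tf_{t+1}-Ed_tf_{t+1})]\quad(r<t).$$
Telescoping twice and using $E\mathbf Y\mathbf Y'=I$ gives
$$EY_je^{i\xi'\mathbf Y}=i\xi_jEf_1+\sum_tA_{tt}Ef_{t+1}+\sum_{r<t}A_{rt}.$$
We claim that
$$|A_{rt}|\le Cc_t(\sigma_r\sigma_t)^{\nu_t/2},\qquad r\le t.\tag{5.11}$$

Let $U_-,U_0,U_+$ depend on three successive groups of components with gaps at least $m$. Three applications of (F1) show that, if $\sum1/r_\bullet\le1$,
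$$|EU_-U_0U_+-EU_0\,EU_-U_+|\le C\alpha(m)^{1-\sum1/r_\bullet}\prod\|U_\bullet\|_{r_\bullet}.$$
For $t\ge1$, write $d_t^\pm=e^{i\zeta_t^\pm}-1$. The identities
$$d_t=d_t^-e^{i\zeta_t^+}+d_t^+,\qquad d_t-i\zeta_t=(d_t^--i\zeta_t^-)+(d_t^+-i\zeta_t^+)+d_t^-d_t^+$$
express both quantities as sums of products of a left and a right factor. Take $U_0=Y_jd_r$ if $r\le t-2$. Take the centered variable $U_0=Y_j$ if $r\ge1$ and $r\in\{t-1,t\}$. In both cases the gaps are at least $2^{t-2}$. The bounds $|e^{ix}-1|\le2|x|^{\nu_t/2}$ and $|e^{ix}-1-ix|\le2|x|^{\nu_t}$ now give (5.11). For $A_{00}$ and $A_{01}$, Hölder's inequality suffices.

Let $\varphi(\xi)=Ee^{i\xi'\mathbf Y}$. Since $|Ef_1-\varphi(\xi)|\le|\xi_j|$,
$$|EY_je^{i\xi'\mathbf Y}-i\xi_j\varphi(\xi)|\le\mathcal R_j(\xi):=\xi_j^2+C\sum_{r\le t}c_t(\sigma_r\sigma_t)^{\nu_t/2}.$$
For $0\le x\le1$ we have $\mathcal R_j(x\xi)\le\mathcal R_j(\xi)$, and hence $|\frac d{dx}\varphi(x\xi)+x|\xi|^2\varphi(x\xi)|\le|\xi||\mathcal R(\xi)|$. Integrating gives $|\operatorname{Im}\varphi(\xi)|\le|\xi||\mathcal R(\xi)|$. Therefore
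$$|E\,\mathbf Y\cos\xi'\mathbf Y|\le(1+|\xi|^2)|\mathcal R(\xi)|.$$

Now take $\xi=N^{-1/2}(z_1\mathbf G_1+z_2\mathbf G_2)$, with independent standard normal scalars $z_1,z_2$. Then $k_G(\mathbf W)=E_z\cos\xi'\mathbf Y$. On $\mathcal E$, Minkowski's integral inequality gives $(E_\xi\sigma_t^k)^{1/k}\le C_k(2^t/n)^{1/2}$ for every $k\ge q$. Summing geometrically over $r$ and using (5.10), we get $(E_\xi\mathcal R_j^4)^{1/4}\le C\theta$. Also $E_\xi|\xi|^8\le C$. By (5.3) and Jensen's inequality,
$$B_n\le2nE_\xi|E_*\mathbf Y\cos\xi'\mathbf Y|^2\le Cnp\theta^2=Cpn^{-\gamma_2/2}.\qquad∎$$

### 5.3 Proofs of the theorems

*Proof of Theorem 1(a).* Lemma 2 applies, and both $D$ and $2D$ satisfy (i)–(iii). If $a<a_q$, Lemma 3 gives $B_n=o(\sqrt p)$ uniformly on $\mathcal E$. If $a\ge a_q$, then $\gamma_2>0$ and Lemma 4 gives the same bound. When $\gamma_2>1$, we apply that lemma with $a$ decreased until $\gamma_2=1$.

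By (I), $Q(D)$ and $Q(2D)$ have the same normal limit. Since $Q(D)\ge Q(2D)$, their difference is $o_p(\sqrt p)$. With probability tending to one, $D\le4\sum\mathbf Y_i\mathbf Y_i'$. Simultaneous diagonalization then gives
$$0\le Q(0)-Q(D)\le9\{Q(D)-Q(2D)\}.$$
Now apply (5.1). ∎

*Proof of Theorem 1(b) and (c).* For (b), pass to a subsequence along which $p/n^\gamma$ has a limit in $(0,\infty]$. In both parts $\gamma<1$.

*Case 1: $a<a_q$, and either $\gamma=\gamma_0$ or $p>n^{\gamma_0}\log n$.* Use Example 1 with $\Delta=1$. Under $F_1$, the inequality $H_n\ge n(\mathbf e_0'\bar{\mathbf X})^2/\mathbf e_0'S_n\mathbf e_0$ gives $H_n/p\to_p\infty$. So $T_n\to_p\infty$ by Lemma 1. By (4.2), for every $x$,
$$P_{F_0}(T_n>x)\ge(1-\epsilon)^n(1-o(1)).$$
Since $\epsilon\asymp p^{-1/\gamma_0}$, the factor $(1-\epsilon)^n$ stays away from zero. It tends to one if $p/n^{\gamma_0}\to\infty$. This proves both assertions.

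In the other two cases we take $D=I$ and find the exact order $b_n$ of the bias.

*Case 2: $a<a_q$, $\gamma=\gamma_1<\gamma_0$ and $p\le n^{\gamma_0}\log n$.* Use Example 2. Since $a<1/2$, we have $|\mathbf Y|^2\le Cp\tau_1^2=O(n^{1-1/q})$ surely. So (iii) holds, and (F3) gives (ii) and $\|N/n-I\|\to_p0$.

Suppose that $nI/2\le N\le2nI$. Given $J=1$, we have $1-\psi\ge p\tau_1^2/(8n)$ for large $n$. Given $J=0$, the mean of $1-\psi$ is at most $4p/n\le p\tau_1^2/(16n)$. Hence $|E_*\psi\tilde J|\ge c\sqrt\epsilon\,p\tau_1^2/n$. By (5.3) with $\mathbf x=\mathbf e_0$, with probability tending to one,
$$B_n\ge cb_n,\qquad b_n=p^{1/2+1/\gamma_1}/n.$$
Lemma 3 gives $B_n\le Cb_n$ on $\mathcal E$.

*Case 3: $a>a_q$.* Use Example 3, for which Lemma 2 gives (i)–(iii). Here $n^{\gamma_2}\asymp L^{4a\gamma_0-2}$, so $L=o(p)$. Let $\mathbf e^{(s)}$ be the copy of $\mathbf e_0$ in block $s$, and let $\mathbf x=\sum_s\mathbf e^{(s)}$. By uniform integrability and the weak law, both $\mathbf x'N\mathbf x$ and $\sum_s\mathbf e^{(s)\prime}N\mathbf e^{(s)}$ are at most $2nk$ with probability tending to one. We work on this event and on $\mathcal E$.

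Fix $\mathbf e=\mathbf e^{(s)}$, and write $\mathbf e'\mathbf Y=\sqrt{1-v}\,G+\sqrt v\,\tilde J$. Gaussian integration by parts gives $|E_*G\psi|\le2E_*|\mathbf e'N^{-1}\mathbf Y|\le4/n$. Switching $J$ from 0 to 1 adds $R\mathbf e$ to $\mathbf Y$, where $R^2=v/\{\epsilon(1-\epsilon)\}\asymp n$. The map $w\mapsto(1+|w|^2)^{-1}$ is Lipschitz, and $E_*(h\mid J=0)=O(p/n)$. Hence, uniformly in $s$,
$$E_*(\psi\mid J=0)-E_*(\psi\mid J=1)\ge\frac{R^2}{R^2+\mathbf e'N\mathbf e}-o(1),$$
where we used $\mathbf e'N^{-1}\mathbf e\ge1/\mathbf e'N\mathbf e$. Summing over blocks and using convexity gives
$$-E_*\psi\,\mathbf x'\mathbf Y\ge ck\sqrt{v\epsilon}-4k/n.$$
With $\theta$ as in Lemma 4, $\sqrt{v\epsilon}\asymp\sqrt L\,\theta\gg1/n$. So (5.3) gives
$$B_n\ge cnkL\theta^2\ge cb_n,\qquad b_n=pn^{-\gamma_2/2}.$$
Lemma 4 gives $B_n\le Cb_n$ on $\mathcal E$.

In Cases 2 and 3, $b_n/\sqrt p$ is a positive power of $p/n^\gamma$. Also $0\le Q(0)-Q(I)\le2$ with probability tending to one. Apply (II) with $\sigma=\max(\sqrt{2p},b_n)$, and then (5.1). If $p/n^\gamma\to\infty$, we get $T_n\to_p\infty$. If the limit is finite, $T_n$ does not converge to $N(0,1)$.

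Finally, let $a=a_q$, $q<4$ and $p\ge n^{\gamma+\epsilon}$. Choose $a'>a$ with $\gamma_2(q,a')<\min(1,\gamma+\epsilon)$. The constant in Example 3 does not depend on $a'$, so that example lies in $\mathcal P_0$ and Case 3 applies. ∎

*Proof of Theorem 2.* By (4.2), every test satisfies $E_{F_0}\phi\ge(1-\epsilon)^nE_{F_1}\phi$. So its two errors sum to at least $(1-\epsilon)^n$. Since $\epsilon\le(2/p)^{a_q}$, this proves (a).

For (b), let $S$ be the sample covariance of the first $\lfloor n/2\rfloor$ observations. Let $U$ be the average of $\mathbf X_i'S^{-1}\mathbf X_j$ over distinct pairs from the remaining observations, with $U=0$ if $S$ is singular. By invariance take $\Gamma=I$. Lemma 2 and $|\bar{\mathbf Y}|\to_p0$ give $P(S\ge I/4)\to1$. On that event, given the first half, $U$ has mean $\nu=\mu'S^{-1}\mu$ and variance at most $C(p/n^2+\nu/n)$.

Under an alternative, $\nu\ge|\mu|^4/\mu'S\mu$ and $E\mu'S\mu\le|\mu|^2$. Hence $\Delta_n^2/\nu=O_p(1)$. By Chebyshev's inequality, the test that rejects when $U>\Delta_n(\sqrt p/n)^{1/2}$ has both errors tending to zero uniformly. ∎
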